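\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{de}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\newcommand{\fin}{\hfill$\Box$}
\newcommand{\PS}[1]{{\sf PS}_{*M}(#1)}
\newcommand{\IND}[1]{{\sf IND}(#1)}
\newcommand{\X}{{\cal X}}
\newcommand{\ve}{\varepsilon}
\newcommand{\out}{{\sf out}}
\newcommand{\halt}{{\sf stop}}

\begin{document}

\title{Perfect and Statistical Privacy\\ for Deterministic Three-Party Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which finite deterministic functions three parties can compute privately when any one or two of them may collude. The parties are passive, communicate over synchronous secure channels, and may have different outputs. The answer depends on how perfect secrecy is relaxed. Iwamoto and Ohta distinguished a strong relaxation, which bounds the change of the a posteriori distribution for every observation, from statistical indistinguishability. We prove that, as the leakage tends to zero, the strong relaxation admits exactly the perfectly private functions, and that these are recognized in time polynomial in the size of the function table. The functions computable with arbitrarily small distinguishing advantage, with no limit on the length of the protocol, are characterized by a finite linear program. The two classes differ. An explicit function with six inputs per party has error-free protocols with advantage $2^{-m}$ and ${\rm poly}(m)$ steps, but has no perfectly private protocol.
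\end{abstract}

\section{Introduction}

{\em Perfect privacy} carries Shannon's perfect secrecy \cite{Sha49} over to distributed computation: what a coalition sees must tell it nothing beyond its own inputs and outputs. Over secure channels, every finite function can be computed with perfect privacy against passive minorities \cite{BGW88,CCD88}. Without an honest majority only some functions can, and a basic problem since the late 1980s has been to tell which.

Kushilevitz \cite{Kus92} and Beaver \cite{Bea89} solved the problem for deterministic functions of two parties. Chor--Kushilevitz \cite{CK91} solved it for any number of parties who share a one-bit output. In both cases a small statistical leakage does not enlarge the class of computable functions \cite{CK91,MPR09,KMR09}. There are also results for networks with broadcast only \cite{KMR09} and for randomized two-party functions \cite{BKMN22}. Much less is known for secure channels and general outputs. Chor--Ishai \cite{CI01} showed that merging the parties into fewer groups does not detect all non-private functions. Halevi et al.\ \cite{HIKR18} and Agarwal--Anand--Prabhakaran \cite{AAP19} obtained protocols and necessary conditions for special classes. To our knowledge, no characterization was available even for three parties. Nor do we know of an earlier finite deterministic function that separates perfect from statistical privacy in this model, although such gaps are classical for active adversaries \cite{RB89}.

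Our starting point is the work of Iwamoto--Ohta \cite{IO11} on encryption. They showed that the relaxations of perfect secrecy by the variational distance fall into two groups. One is represented by indistinguishability, $\IND{\ve}$. The other is the stronger notion $\PS{\ve}$, which constrains the a posteriori distribution for {\em every} cryptogram. Their separation concerns one particular cipher, for a task that the one-time pad solves perfectly. It leaves open whether the choice of notion can decide if a task is solvable at all. We show that it does so in private computation, and we characterize the finite deterministic three-party functions that are computable under each notion. We do not give a characterization for four or more parties or for randomized functions.

Several tools come from earlier work. We let the parties emulate a virtual party, as in Hirt--Maurer \cite{HM00}. This produces a star-shaped network, related to those studied by Beimel \cite{Bei07} under single corruptions. Random delays have been used to hide timing in topology-hiding communication \cite{BBC20}, and the schedules we need are of the kind constructed by Gravin--Sun--Tang \cite{GST23}. Stopping a protocol when it first reveals noticeable information is the idea behind the two-party analysis in \cite{MPR09}. We implement it with Hellinger processes \cite{JS03}.

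Section \ref{sec:pre} fixes the model and summarizes the results. Section \ref{sec:perfect} treats perfect privacy and $\PS{\ve}$, and Section \ref{sec:stat} treats $\IND{\ve}$. The separating functions appear in Section \ref{sec:gap}. The Appendix contains the proofs of three auxiliary lemmas.

\section{Preliminaries}\label{sec:pre}

The parties are $1,2,3$, with indices read modulo $3$. Party $i$ holds an input $x_i$ from a finite set $\X_i$. Put $\X=\X_1\times\X_2\times\X_3$ and $N=|\X|$, so that $\sum_i(|\X_i|-1)\le N$. A {\em function} is a triple $f=(f_1,f_2,f_3)$ of deterministic maps on $\X$, where $f_i(x)$ is the output due to party $i$. The variational distance is denoted by $d(\cdot,\cdot)$.

A {\em protocol} has a finite number $L$ of steps. At step $s$, a prescribed party $i(s)$ sends a symbol $\tau_s$ from a finite alphabet to another prescribed party over a secure channel. Silence counts as a symbol, so this covers the usual synchronous model. The parties have independent private random tapes and follow the protocol. The {\em error} is the maximum, over $x$ and $i$, of the probability that party $i$ fails to output $f_i(x)$. The {\em view} of a coalition consists of the inputs and tapes of its members and all symbols that they send or receive.

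For a coalition $S$, write $x\sim_S x'$ if $x_j=x'_j$ and $f_j(x)=f_j(x')$ for all $j\in S$. We abbreviate this to $\sim_i$ when $S=\{i\}$, and to $\approx_i$ when $S$ consists of the two parties other than $i$. Thus $x\approx_i x'$ implies that $x$ and $x'$ differ at most in coordinate $i$. The notions of \cite{IO11} apply once a class of $\sim_S$ is regarded as a message space and the view as a cryptogram.

\begin{de}\label{de:priv}
A protocol is $\IND{\ve}$--private or $\PS{\ve}$--private if the corresponding condition below holds for every coalition $S$ of one or two parties, with view $V$, and every class ${\cal M}$ of $\sim_S$.
\begin{itemize}
\item $\IND{\ve}$: for all $x,x'\in{\cal M}$,
\[ d(P_{V|X}(\cdot|x),P_{V|X}(\cdot|x'))\le\ve. \]
\item $\PS{\ve}$: for every distribution $P_X$ on ${\cal M}$ and every view $v$ of positive probability,
\[ d(P_{X|V}(\cdot|v),P_X)\le\ve. \]
\end{itemize}
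For $\ve=0$ the conditions coincide, and the protocol is called {\em perfectly private}. \fin
\end{de}

If a protocol is $\PS{\ve}$--private with $\ve<1$, then $x\sim_S x'$ implies, for every $v$,
\begin{equation}\label{eq:ratio}
P_{V|X}(v|x)\le\lambda P_{V|X}(v|x'),\qquad
\lambda=\Bigl(\frac{1+\ve}{1-\ve}\Bigr)^2 .
\end{equation}
To see this, give $x$ and $x'$ the a priori probabilities $(1-\ve)/2$ and $(1+\ve)/2$. The a posteriori probability of $x$ is then at most $(1+\ve)/2$, which rearranges to \eqref{eq:ratio}.

Let $\tau=(\tau_1,\ldots,\tau_L)$ be the transcript, $P_x$ its distribution on input $x$, and $\tau^{(i)}$ the part seen by party $i$. With three parties, {\em every pair sees all of $\tau$}. Let $\alpha_i(a,u)$ be the probability that party $i$, given the input $a$ and the incoming symbols of $u$, sends the outgoing symbols of $u$. Since the tapes are independent,
\begin{equation}\label{eq:factor}
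P_x(\tau)=\prod_{i=1}^3\alpha_i(x_i,\tau^{(i)}),
\end{equation}
and the same holds for prefixes. Hence, for $i=i(s)$, the distribution of $\tau_s$ given $\tau_{<s}$ has the form $q_s(\cdot|x_i,\tau^{(i)}_{<s})$. We define $q_s$ arbitrarily on impossible conditions. For the same reason, given $x$ and $\tau$, the distribution of the output of party $i$ depends only on $(x_i,\tau^{(i)})$.

We describe our protocols with the help of a {\em mediator}, which has fair coins and no input. In each of a fixed number of rounds, it sends a possibly blank message to each party. The party replies by a deterministic function of its input and of the messages it has received. Such a protocol is {\em safe} if, whenever $x\approx_i x'$, all replies are the same on $x$ and on $x'$ for every value of the coins. The following consequence of \cite{BGW88} is proved in Appendix \ref{app:med}.

\begin{lem}\label{lem:med}
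Suppose that a safe mediated protocol computes $f$ without error. Suppose also that, whenever $x\sim_i x'$, the sequences of messages received by party $i$ on $x$ and on $x'$ are within distance $\ve$. Then $f$ has an error-free $\IND{\ve}$--private protocol. Its length is polynomial in the number of rounds and in the circuit size of the mediator. \fin
\end{lem}

We prove the following for all functions in the above sense.
\begin{itemize}
\item Perfect privacy is achievable iff $\PS{\ve}$ is achievable for all $\ve>0$, and this is decided by a greedy refinement of partitions (Theorem \ref{thm:perfect}).
\item $\IND{\ve}$ is achievable for all $\ve>0$ iff a finite linear program is feasible (Theorem \ref{thm:stat}).
\end{itemize}
We then show that the second class is strictly larger. The difference contains a function with exponentially small leakage (Theorem \ref{thm:gap}), and a function whose leakage can decrease only polynomially with the length (Theorem \ref{thm:slow}).

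\section{Perfect Privacy and Stable Partitions}\label{sec:perfect}

Let $\Pi$ be a partition of $\X$, whose parts we call cells. We think of a cell as what the mediator knows about the input. An {\em $i$--class} of $\Pi$ is a class of the equivalence relation generated by $\sim_i$ together with ``lying in the same cell.'' For an $i$--class $K$, let $G_K$ be the graph on $\X_i$ that joins $y_i$ to $y'_i$ whenever $y\in K$ and $y\approx_i y'$.

The idea is that a question to party $i$ has to be the same throughout $K$, since otherwise the question itself leaks. The answer has to be the same at both ends of each edge of $G_K$, since otherwise it leaks to the other two parties.

\begin{de}\label{de:stable}
The partition $\Phi_i(\Pi)$ is obtained by splitting each cell of $\Pi$ according to the connected component of $x_i$ in $G_K$, where $K$ is the $i$--class containing that cell.
\begin{itemize}
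\item $\Pi$ is {\em stable} if $\Phi_i(\Pi)=\Pi$ for all $i$.
\item $\Pi$ is {\em conclusive} if, for every $i$ and every $i$--class $K$, the restriction of $f_i$ to $K$ depends only on $x_i$.
\end{itemize}
Starting from $\{\X\}$, apply $\Phi_1,\Phi_2,\Phi_3$ cyclically until the partition is stable, and denote the result by $\Pi^*$. \fin
\end{de}

At most $N-1$ applications change the partition. Hence we can compute $\Pi^*$, and test whether it is conclusive, in time polynomial in the size of the table of $f$.

\begin{thm}\label{thm:perfect}
For a finite deterministic three-party function $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] $f$ has an error-free perfectly private protocol.
\item[(b)] For some $\ve<1$, $f$ has an error-free $\PS{\ve}$--private protocol.
\item[(c)] For every $\ve>0$, $f$ has a $\PS{\ve}$--private protocol with error at most $1/3$.
\item[(d)] Every stable partition is conclusive.
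\item[(e)] $\Pi^*$ is conclusive.
\end{enumerate}
If they fail, every $\PS{\ve}$--private protocol with $\ve<1$ has error at least $1/(1+\lambda^{N^2})$, whatever its length. \fin
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:perfect}:}
Clearly (a) implies (b) and (c), and (d) implies (e).

We first derive the error bound when (d) fails. The bound is positive and tends to $1/2$ as $\ve\to0$, so this also shows that each of (b) and (c) implies (d). Let $\Pi$ be stable and not conclusive, and take a $\PS{\ve}$--private protocol with error $\delta$.

Let $A_s(x)$ be the set of prefixes $\tau_{\le s}$ that have positive probability on input $x$. We claim that $A_s(x)$ is constant on each cell of $\Pi$. This is trivial for $s=0$. Assume it for $s-1$, put $i=i(s)$, and fix an $i$--class $K$. The set of possible values of $\tau^{(i)}_{<s}$ is constant on cells by the induction hypothesis, and on classes of $\sim_i$ by \eqref{eq:ratio}. It is therefore one set $U$ throughout $K$.

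Let $u\in U$, and consider an edge of $G_K$ given by $y\in K$ and $y\approx_i y'$. Some prefix in $A_{s-1}(y)$ shows $u$ to party $i$. The other two parties see the whole transcript, so \eqref{eq:ratio} gives $A_{s-1}(y)=A_{s-1}(y')$ and $A_s(y)=A_s(y')$. Comparing the extensions of that prefix, we find that $q_s(\cdot|y_i,u)$ and $q_s(\cdot|y'_i,u)$ have the same support. Thus the support of $q_s(\cdot|a,u)$ is constant as $a$ ranges over a component of $G_K$. If $x$ and $x'$ lie in one cell of $K$, stability puts $x_i$ and $x'_i$ in one component. Hence $A_s(x)=A_s(x')$, and the claim follows.

Now let $i$ be any party and $K$ any $i$--class. By the claim for $s=L$ and by \eqref{eq:ratio}, the set of possible values of $\tau^{(i)}$ is constant on $K$. Let $u$ be such a value, and let $y\in K$ and $y\approx_i y'$. Choose $\tau$ with $P_y(\tau)>0$ and $\tau^{(i)}=u$. By \eqref{eq:ratio} and \eqref{eq:factor},
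\[
\frac{\alpha_i(y_i,u)}{\alpha_i(y'_i,u)}
=\frac{P_y(\tau)}{P_{y'}(\tau)}\in[\lambda^{-1},\lambda].
\]
For $x,x'$ in one cell, multiply these bounds along a path from $x_i$ to $x'_i$, for each of the three parties. The paths have at most $N$ edges in total, so
\begin{equation}\label{eq:cell}
P_x(\tau)\le\lambda^{N}P_{x'}(\tau)\quad\mbox{for all }\tau .
\end{equation}

Since $\Pi$ is not conclusive, some $i$--class contains $x,x'$ with $x_i=x'_i$ and $f_i(x)\ne f_i(x')$. They are joined by a chain of at most $N$ links, each within a cell or within a class of $\sim_i$. By \eqref{eq:ratio} and \eqref{eq:cell}, the distributions of $\tau^{(i)}$ on $x$ and on $x'$ differ pointwise by a factor of at most $\lambda^{N^2}$. As $x_i=x'_i$, the same is true of the output of party $i$. The output value $f_i(x)$ then gives $1-\delta\le\lambda^{N^2}\delta$, which is the stated bound.

It remains to show that (e) implies (a). The mediator follows the computation of $\Pi^*$, and always knows the current cell containing $x$. To apply $\Phi_i$, it sends party $i$ the $i$--class $K$ containing that cell. The party replies with the component of $x_i$ in $G_K$, which determines the new cell. At the end, each party $i$ is sent its $i$--class of $\Pi^*$. Since $\Pi^*$ is conclusive, this class and $x_i$ determine $f_i(x)$.

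An $i$--class is a union of classes of $\sim_i$, so party $i$ receives identical messages on $x\sim_i x'$. To check safety, let $x\approx_j x'$ and suppose that the two executions have agreed so far. A party other than $j$ has the same input in both, and so gives the same reply. If party $j$ is sent $K$, then $x\in K$, so $x_j$ and $x'_j$ lie in one component of $G_K$, and its reply is the same as well. Lemma \ref{lem:med} with $\ve=0$ gives (a). \fin

\begin{rem}\label{rem:unbounded}
Unbounded length does not help. An error-free perfectly private protocol that halts with probability one can be cut off at a step where the error is below $1/3$. It then satisfies (c). \fin
\end{rem}

\section{Statistical Privacy and Query Trees}\label{sec:stat}

Under $\IND{\ve}$, the mediator can conceal from a party how its questions are interleaved with those put to the others. We show that this, combined with a random choice of the questions, accounts for everything that is possible.

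\begin{de}\label{de:tree}
A {\em query tree} is a rooted tree whose nodes carry boxes $B=B_1\times B_2\times B_3$, with $\X$ at the root. Each internal node has a {\em query} $(i,{\cal Q})$, where ${\cal Q}$ is a partition of $B_i$ into at least two parts. Its children are obtained by replacing $B_i$ with each of these parts, called the {\em answers}. The tree is {\em admissible} if, for every $i$,
\begin{enumerate}
\item[(A1)] inputs $x\approx_i x'$ reach the same leaf, and
\item[(A2)] on each leaf, $f_i$ depends only on $x_i$.
\end{enumerate}
The {\em $i$--trace} of $x$ is the ordered list of the partitions in the queries to party $i$ on the path of $x$, followed by the table of $f_i$ on the leaf of $x$, viewed as a function on $B_i$. \fin
\end{de}

A trace does not record the positions of the queries on the path. A query tree has depth at most $N$, so there are finitely many query trees.

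\begin{thm}\label{thm:stat}
For a finite deterministic three-party function $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\ve>0$, $f$ has an error-free $\IND{\ve}$--private protocol.
\item[(b)] For every $\ve>0$, $f$ has an $\IND{\ve}$--private protocol with error at most $\ve$.
\item[(c)] There is a probability distribution on admissible query trees under which, for all $i$ and all $x\sim_i x'$, the $i$--traces of $x$ and $x'$ are identically distributed.
\end{enumerate}
Condition (c) is a finite system of linear equations with integer coefficients in nonnegative unknowns. In particular, it is decidable. \fin
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:stat}:}
Clearly (a) implies (b).

Suppose that (c) holds. Lemma \ref{lem:schedule} in Appendix \ref{app:lem} gives bounded random integers $Z_1<\cdots<Z_N$ such that any two subsequences of equal length are within distance $\ve/4$. The mediator draws a tree and, independently, this schedule. It asks the $r$th query on the path of $x$ in round $Z_r$. In a fixed last round, it sends each party its table. This protocol is safe by (A1) and error-free by (A2).

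Party $i$ sees its trace and the rounds $(Z_r)_{r\in I}$, where $I$ is the set of positions of its queries. The schedule is independent of the trace and $I$. Replacing these rounds by $Z_1,\ldots,Z_{|I|}$ therefore changes the distribution by at most $\ve/4$. Since the trace determines $|I|$, the resulting distribution is the same for $x\sim_i x'$. The original distributions are thus within $\ve/2$. Finally, finitely many fair coins sample the tree and the schedule within distance $\ve/4$, without leaving their support. Lemma \ref{lem:med} gives (a).

We now prove that (b) implies (c). Take a protocol as in (b) with $\ve<1$, and put $\theta=\ve^{1/3}$. Let $\out_i(a,u)$ be a most likely output of party $i$ given $x_i=a$ and $\tau^{(i)}=u$, chosen arbitrarily if this condition is impossible. Whenever $\out_i$ is wrong, the actual output is wrong with conditional probability at least $1/2$. Hence $\out_i$ has error at most $2\ve$.

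{\em Step 1: Extracting queries.}
Fix a transcript $\tau$. For $a,a'\in\X_i$, define $\rho_{i,s}(a,a')\ge0$ by
\begin{multline}\label{eq:rho}
\rho_{i,s}(a,a')^2=\\
\sum_{r\le s:\ i(r)=i}
\Bigl\|\sqrt{q_r(\cdot|a,\tau^{(i)}_{<r})}-\sqrt{q_r(\cdot|a',\tau^{(i)}_{<r})}\Bigr\|_2^2 .
\end{multline}
This is a pseudometric on $\X_i$. It is nondecreasing in $s$, and it is determined by $\tau^{(i)}_{<s}$, that is, before the $s$th symbol is sent. For the pair $P_x,P_{x'}$, the quantity $H_s$ of Lemma \ref{lem:hell} in Appendix \ref{app:lem} equals $\sum_i\rho_{i,s}(x_i,x'_i)^2$.

Let ${\cal Q}_{i,s}$ be the partition of $\X_i$ into the components of the graph that joins $a$ to $a'$ when $\rho_{i,s}(a,a')\le\theta$. These partitions start from $\{\X_i\}$ and become finer as $s$ grows. If $x_i$ and $x'_i$ share a part of ${\cal Q}_{i,s}$ for all three $i$, the triangle inequality gives
\begin{equation}\label{eq:small}
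H_s\le\sum_i(|\X_i|-1)^2\theta^2\le(N\theta)^2 .
\end{equation}

For an input $x$, define a path $\gamma(\tau,x)$ by scanning $s=1,\ldots,L$. Put $i=i(s)$. If ${\cal Q}_{i,s}$ splits the part of ${\cal Q}_{i,s-1}$ that contains $x_i$, record the splitting as a query to party $i$, and record the piece containing $x_i$ as its answer. After step $L$, record $\halt$.

{\em Step 2: Passing to a random tree.}
A {\em history} $h$ is a list of queries and answers leading from the root to a node of some query tree. Let $B(h)$ be the box at that node. An {\em action} $\kappa$ at $h$ is a query on $B(h)$ or $\halt$. The pairs $(h,\kappa)$ form a finite set that does not depend on the protocol.

For $x\in B(h)$, let $E(h,\kappa)$ be the set of $\tau$ for which $\gamma(\tau,x)$ begins with $h$ followed by $\kappa$. The scan uses $x$ only through the answers, so this set is the same for all $x\in B(h)$.

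Let $x,x'\in B(h)$. If $\kappa$ is a query, recorded at step $s$, then the prefix $\tau_{<s}$ already determines that $\tau\in E(h,\kappa)$. None of these prefixes extends another, and \eqref{eq:small} holds on each of them for $H_{s-1}$. Lemma \ref{lem:hell}(i) gives
\begin{equation}\label{eq:query}
|P_x(E(h,\kappa))-P_{x'}(E(h,\kappa))|\le2N\theta .
\end{equation}
If $\kappa=\halt$, the same lemma applies to complete transcripts and gives the stronger bound
\begin{equation}\label{eq:stop}
\sum_{\tau\in E(h,\halt)}|P_x(\tau)-P_{x'}(\tau)|\le2N\theta .
\end{equation}

Let $\ve\to0$ along a sequence of protocols for which all the numbers $P_x(E(h,\kappa))$ converge. By \eqref{eq:query} and \eqref{eq:stop}, the limit $w(h,\kappa)$ is the same for all $x\in B(h)$. Put $w(h)=\sum_\kappa w(h,\kappa)$. Then $w(h)=1$ for the empty history. If $h'$ extends $h$ by a query $\kappa$ and any one of its answers, then $w(h')=w(h,\kappa)$, as we see by taking $x\in B(h')$.

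Grow a random tree $T$ by choosing the action $\kappa$ with probability $w(h,\kappa)/w(h)$, independently at every node $h$ that is reached. By induction, $T$ contains the node $h$ with action $\kappa$ with probability $w(h,\kappa)$. Hence, for every $x$, the distribution of the path of $x$ in $T$ is the limit of the distribution of $\gamma(\tau,x)$ under $P_x$.

{\em Step 3: Verifying the conditions.}
Let $x\approx_i x'$, so that $d(P_x,P_{x'})\le\ve$. If the last box of $\gamma(\tau,x)$ does not contain $x'$, then $\rho_{i,L}(x_i,x'_i)>\theta$. By Lemma \ref{lem:hell}(ii), this has $P_x$--probability at most $4\ve/\theta^2=4\theta$, which tends to $0$. Thus $T$ satisfies (A1) with probability one.

Next, for $x,x'\in B(h)$, \eqref{eq:stop} and the error bound on input $x'$ give
\[
P_x\{\tau\in E(h,\halt),\ \out_i(x'_i,\tau^{(i)})\ne f_i(x')\}\le2\ve+2N\theta .
\]
Sum this over the finitely many $h$, $x'$ and $i$. With $P_x$--probability tending to one,
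\begin{equation}\label{eq:table}
f_i(x')=\out_i(x'_i,\tau^{(i)})
\end{equation}
holds for all $i$ and all $x'$ in the last box of $\gamma(\tau,x)$. The right-hand side depends on $x'$ only through $x'_i$. Thus $T$ satisfies (A2) with probability one.

Finally, the queries to party $i$ in $\gamma(\tau,x)$ and the $i$th side of the last box are determined by $(x_i,\tau^{(i)})$. When \eqref{eq:table} holds, so is the table. Outside an event of vanishing probability, the $i$--trace is therefore given by one function of $(x_i,\tau^{(i)})$, the same for all inputs. If $x\sim_i x'$, the two distributions of $(x_i,\tau^{(i)})$ are within $\ve$. In the limit, the $i$--traces of $x$ and $x'$ in $T$ are identically distributed. This proves (c). \fin

\begin{rem}
The comparisons in \cite{IO11} of $\IND{\ve}$ with ${\sf PS}_{C*}(\ve)$, ${\sf PS}_{CM}(\ve)$ and semantic security lose only constant factors, and their proofs apply to any channel. Theorem \ref{thm:stat} therefore holds for these three notions too. \fin
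\end{rem}

\section{A Gap between Perfect and Statistical Privacy}\label{sec:gap}

In both examples below, all parties receive the same output.

\begin{ex}\label{ex:fast}
Let $x_i=(c_i,b_i)\in\mathbb{Z}_3\times\{0,1\}$. Call $c=(c_1,c_2,c_3)$ {\em valid} if $c_1+c_2+c_3=0$. A valid $c$ singles out the party
\[ k=c_2-c_1=c_3-c_2=c_1-c_3 \pmod 3 . \]
For each $i$, every pair of values $(c_i,k)$ comes from exactly one valid $c$. Define $g(x)$ as follows.
\begin{itemize}
\item If $c$ is valid and $b_1=b_2=b_3=1$, then $g(x)$ is a special symbol $\top$.
\item If $c$ is valid and $b_{k+1}=b_{k+2}=0$, then $g(x)$ is $x$ with the bit $b_k$ erased.
\item Otherwise $g(x)=x$. \fin
\end{itemize}
\end{ex}

\begin{thm}\label{thm:gap}
For every $m\ge1$, the function $g$ has an error-free $\IND{2^{-m}}$--private protocol with ${\rm poly}(m)$ steps. However, $g$ satisfies none of the conditions of Theorem \ref{thm:perfect}. In particular, it has no perfectly private protocol with error below $1/2$, and no error-free $\PS{\ve}$--private protocol for any $\ve<1$. \fin
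\end{thm}

\noindent{\em Proof of Theorem \ref{thm:gap}:}
Let $\Pi$ have one cell for each valid $c$, consisting of the eight inputs with that $c$. Let all other cells be singletons. Fix a party $i$ and a value $c_i$. The three valid cells with this $c_i$ lie in one $i$--class $K$, because each contains an input with $x_i=(c_i,1)$ and output $\top$. One of these cells has $k=i$. Its two inputs with $b_{i+1}=b_{i+2}=0$ give an edge of $G_K$ between $(c_i,0)$ and $(c_i,1)$. Hence $\Phi_i$ splits no cell, and $\Pi$ is stable. It is not conclusive, since $g$ on a valid cell is not a function of $x_i$. Theorem \ref{thm:perfect} gives the negative statements.

In our protocol, the mediator asks for $c_1,c_2,c_3$ in round $0$. If $c$ is not valid, it asks for all three bits in round $1$. If $c$ is valid, it puts the parties $k+1$ and $k+2$ in a uniformly random order $e,e'$. It also draws an independent $Z\in\{1,\ldots,m\}$ with $\Pr\{Z\le r\}=2^{r-m}$, using $m-1$ fair coins. It then proceeds as follows.
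\begin{itemize}
\item It asks for $b_e$ in round $Z$, and for $b_{e'}$ in round $m+1$.
\item If $b_e=1$, it asks for $b_k$ in round $Z+1$.
\item If $b_e=0$ and $b_{e'}=1$, it asks for $b_k$ in round $m+2$.
\end{itemize}
All requests for a bit look the same. In every case the mediator can announce $g(x)$ in round $m+3$.

Two distinct inputs have the same output in only two situations. In the first, they differ only in an erased bit. That bit is never requested, so the executions are identical. In the second, both have output $\top$. They then differ in at least two coordinates, since distinct valid triples do. Hence the protocol is safe.

It remains to compare what party $i$ receives on inputs with output $\top$. Only the round in which it is asked for its bit can vary. If $i\ne k$, it has been asked by round $r$ with probability $2^{r-m-1}$, for $1\le r\le m+1$. If $i=k$, the probability is $\Pr\{Z\le r-1\}$. This is again $2^{r-m-1}$ for $2\le r\le m+1$, and it is $0$ for $r=1$. The two distributions differ by moving mass $2^{-m}$ from round $1$ to round $2$. Lemma \ref{lem:med} completes the proof. \fin

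\begin{rem}
The gap persists for $n\ge3$ parties and coalitions of size at most $t$, whenever $\lceil2n/3\rceil\le t<n$. Add $n-3$ parties who have no input and receive $g(x)$. In the protocol, party $1$ forwards the output to them. For the impossibility, form three groups of size at least $\lfloor n/3\rfloor$, each containing one original party. Any two groups have at most $t$ members in total, so a protocol for $n$ parties yields one for three. \fin
\end{rem}

Theorem \ref{thm:stat} places no bound on the length of the protocol. The next example shows that exponentially small leakage cannot be promised in general.

\begin{ex}\label{ex:slow}
Let $\X_i=\{*,0,1\}$. If exactly one party $k$ holds $*$, let $g'(x)$ be the name of the first of the parties $k+1,k+2$ that holds $1$, or ``none'' if both hold $0$. Otherwise let $g'(x)$ be the set of parties holding $*$. \fin
\end{ex}

\begin{thm}\label{thm:slow}
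The function $g'$ satisfies the conditions of Theorem \ref{thm:stat}. For $0<\ve<1$, every $\IND{\ve}$--private protocol for $g'$ with error at most $\ve$ has $L+1\ge\ve^{-1/3}/12$. \fin
\end{thm}

\noindent{\em Proof of Theorem \ref{thm:slow}:}
Consider the tree that first asks each party whether it holds $*$. If exactly one party $k$ does, the tree asks for $x_{k+1}$, and if $x_{k+1}=0$ it asks for $x_{k+2}$. The output is constant on each leaf. Inputs that have equal outputs and differ in one coordinate have their $*$'s in the same places, and reach the same leaf. So the tree is admissible. Party $i$ is asked a second query iff $x_i\ne*$ and the output is $i$, $i+1$ or ``none.'' Its trace is thus determined by $x_i$ and the output, and this single tree satisfies Theorem \ref{thm:stat}(c).

For the lower bound, put $\theta=\ve^{1/3}$, and use \eqref{eq:rho} and $\out_i$ as before. Let $\sigma_i$ be the first $s$ with $\rho_{i,s}(0,1)>\theta$, or $L+1$ if there is none. It is a function of $\tau^{(i)}$. Let $y^i$ and $z^i$ be the inputs whose coordinates $i-1,i,i+1$ are $(0,1,*)$ and $(1,1,*)$, respectively. Their outputs are $i$ and $i-1$. By Lemma \ref{lem:hell}(i), the prefix $\tau_{<\sigma_{i-1}}$ has distributions within $\theta$ on $y^i$ and on $z^i$. We use this fact three times.

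First, changing coordinate $i$ of $z^i$ to $0$ preserves the output. By Lemma \ref{lem:hell}(ii), $P_{z^i}\{\sigma_i\le L\}\le4\theta$. The event $\sigma_i\le\min(\sigma_{i-1},L)$ is determined by the above prefix, so it has probability at most $5\theta$ on $y^i$.

Second, if $\sigma_{i-1}=L+1$, the prefix is the whole transcript. Party $i+1$ holds $*$ in both inputs and must give different outputs on them. Hence $P_{y^i}\{\sigma_{i-1}=L+1\}\le\theta+4\ve\le5\theta$. It follows that, on $y^i$, we have $\sigma_i\ge\sigma_{i-1}+1$ except with probability $10\theta$.

Third, $z^i\sim_{i-1}y^{i-1}$. So the distributions of $\sigma_{i-1}$ on $y^i$ and on $y^{i-1}$ are within $\theta+\ve\le2\theta$.

Let $\mu_i$ be the mean of $\sigma_i$ on $y^i$. The last two conclusions give
\[ \mu_i\ge\mu_{i-1}+1-12\theta(L+1). \]
Summing over the three values of $i$ yields $12\theta(L+1)\ge1$. \fin

\medskip
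Three classes are therefore distinct, in increasing order: the functions with perfect protocols, those with error and leakage $2^{-m}$ in ${\rm poly}(m)$ steps, and those with arbitrarily small error and leakage. Theorems \ref{thm:perfect} and \ref{thm:stat} characterize the first and the third. We leave open a characterization of the second.

In the protocol for Example \ref{ex:fast}, a party that is asked in round $1$ and then sees $\top$ learns that it is not $k$. This view is rare but revealing, like the exceptional cryptograms in the cipher of \cite{IO11}. For encryption, such observations disappear when a better cipher is chosen. For $g$, some party has to reveal its bit first, and no error-free protocol avoids them.

\appendix

\subsection{Proof of Lemma \ref{lem:med}}\label{app:med}

We use the following case of the theorem of \cite{BGW88}; a full proof is given in \cite{AL17}. Every randomized three-party map given by a Boolean circuit with fair coins has a perfectly correct protocol whose length is polynomial in the circuit size. In this protocol, the view of any single passive party can be simulated exactly from its own input and output, jointly with the outputs of all parties. This guarantee is preserved under sequential composition \cite{Can00}.

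The parties keep the state of the mediator as the XOR of three shares. For each round, they run the above protocol on the map that takes the shares and the latest replies, performs the mediator's computation, and gives each party its next message and a fresh share of the new state. Each party then computes its reply locally. The outputs are correct with probability one.

The shares given to a single party are uniform and independent of the mediated execution. Its view can therefore be generated from its input and from the mediator's messages to it, by a channel that does not depend on the other inputs. Hence its views on $x\sim_i x'$ are within $\ve$.

For a pair, let $x\approx_i x'$ and fix all three random tapes. The inputs affect the transmitted symbols only through the replies. As long as the replies agree, the two executions coincide and emulate the same run of the mediator. By safety, the next replies then agree too. So the transcripts are identical, and the pair has the same view on $x$ and on $x'$. \fin

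\subsection{Lemmas Used in Sections \ref{sec:stat} and \ref{sec:gap}}\label{app:lem}

Neither lemma is new in substance; see \cite{GST23} for the first and \cite{JS03} for the second. We prove the forms that we use.

\begin{lem}\label{lem:schedule}
For every $D\ge1$ and $\eta>0$, there are bounded random positive integers $Z_1<\cdots<Z_D$ such that $(Z_r)_{r\in I}$ and $(Z_r)_{r\in J}$ are within distance $\eta$ whenever $|I|=|J|$. \fin
\end{lem}

\noindent{\em Proof:}
The case $D=1$ is trivial. For $D>1$, take a sequence for $D-1$ and $\eta/2$, and list it in decreasing order as $e_1>\cdots>e_{D-1}$. Let $e_0$ be a fixed integer larger than all its possible values, and let $M\ge4D^2/\eta$ be an integer. Given the $e_r$, draw independent $W_r$ uniformly from $\{1,\ldots,M^{e_r}\}$ for $0\le r<D$. Put $Z_r=W_0+\cdots+W_{r-1}$.

Let $I=\{r_1<\cdots<r_l\}$ be nonempty, and put $r_0=0$ and $Z_0=0$. The subsequence indexed by $I$ is equivalent to the list of differences
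\[
Z_{r_{j+1}}-Z_{r_j}=W_{r_j}+\sum_{r_j<r<r_{j+1}}W_r,\qquad 0\le j<l .
\]
Each sum on the right is at most $D/M$ times the range of $W_{r_j}$, and different differences involve disjoint sets of the $W_r$. Dropping all these sums therefore changes the distribution by at most $D^2/M\le\eta/4$. What remains is $(W_0,W_{r_1},\ldots,W_{r_{l-1}})$. It is obtained from $(e_{r_1},\ldots,e_{r_{l-1}})$ by a channel that depends only on $l$. By induction, the remaining lists for $I$ and $J$ are within $\eta/2$, so the total distance is at most $\eta$. \fin

\begin{lem}\label{lem:hell}
Let $P$ and $P'$ be distributions of a finite sequence $\tau=(\tau_1,\ldots,\tau_L)$, given by conditional distributions $p_s(\cdot|\tau_{<s})$ and $p'_s(\cdot|\tau_{<s})$ that are defined for all prefixes. Put
\[
\Delta_s=\bigl\|\sqrt{p_s(\cdot|\tau_{<s})}-\sqrt{p'_s(\cdot|\tau_{<s})}\bigr\|_2^2,
\qquad H_s=\sum_{r\le s}\Delta_r .
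\]
\begin{enumerate}
\item[(i)] Let ${\cal E}$ be a set of prefixes, none extending another. If $H_s\le\eta^2$ on every member of ${\cal E}$ of length $s$, where $\eta\ge0$, then $\sum_{\pi\in{\cal E}}|P(\pi)-P'(\pi)|\le2\eta$.
\item[(ii)] If $0<\theta\le1$, then $P\{H_L>\theta^2\}\le4\,d(P,P')/\theta^2$. \fin
\end{enumerate}
\end{lem}

\noindent{\em Proof:}
The total mass of $\sqrt{p_sp'_s}$ is $1-\Delta_s/2$. Let $Q$ be the distribution whose conditional distributions are $\sqrt{p_sp'_s}/(1-\Delta_s/2)$, chosen arbitrarily where the denominator vanishes. Then
\begin{equation}\label{eq:aff}
\sqrt{P(\tau)P'(\tau)}=Q(\tau)\prod_s(1-\Delta_s/2).
\end{equation}

For (i), replace $p'_s$ by $p_s$ wherever $H_s>\eta^2$. This does not change $P'$ on ${\cal E}$, and afterwards $H_L\le\eta^2$ on every sequence. The product in \eqref{eq:aff} is then at least $1-\eta^2/2$. Summing over $\tau$ gives $\|\sqrt P-\sqrt{P'}\|_2\le\eta$. By the Cauchy--Schwarz inequality, $\sum_\tau|P(\tau)-P'(\tau)|\le2\eta$, which implies (i).

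For (ii), put $F=\{H_L>\theta^2\}$ and $d=d(P,P')$. On $F$, the product in \eqref{eq:aff} is at most $e^{-\theta^2/2}\le1-\theta^2/3$. Hence
\[
1-d=\sum_\tau\min(P,P')\le\sum_\tau\sqrt{PP'}\le1-\frac{\theta^2}{3}Q(F),
\]
so $Q(F)\le3d/\theta^2$. Since $\min(P,P')\le Q$ by \eqref{eq:aff}, we conclude that $P(F)\le d+Q(F)\le4d/\theta^2$. \fin

\end{document}
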